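# Weak and strong convergent unlearning: a short proof and a two-neuron exception

Claude

*Autonomous unpublished manuscript*

## Abstract

Semenov & Shuvalova (1995) state that convergent unlearning almost surely produces the projector on the stored patterns when the unlearning strength is small, and minus a rank-one projector when it is large. We give a short self-contained proof, including the convergence theorems that their argument quotes. It covers every pattern set except those spanning the plane in a two-neuron network, for which we show that the second assertion is false. We also shorten their proof of memory breakdown.

## 1 INTRODUCTION

Unlearning was proposed as a way to improve a Hebbian network without showing it the patterns again (Hopfield et al, 1983). The version due to Plakhov & Semenov (1994) runs as follows. Let $Q=\{\pm1\}^N$ be the set of network states, and fix arbitrary patterns $\xi^1,\dots,\xi^p\in Q$, $p\ge1$. Draw $S^{(0)},S^{(1)},\dots$ independently and uniformly from $Q$, and put

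$$J^{(0)}=J^H=N^{-1}\sum_{\mu=1}^p\xi^\mu\xi^{\mu T},\qquad J^{(m+1)}=J^{(m)}-\varepsilon N^{-1}J^{(m)}S^{(m)}S^{(m)T}J^{(m)},\tag{1}$$

where $\varepsilon>0$ is the unlearning strength.

Let $P$ be the orthogonal projector on the span $\mathcal L$ of the patterns, and let $s=\dim\mathcal L$. Write $\|J\|=(\sum J_{ij}^2)^{1/2}$ and $\tilde J=J/\|J\|$. Three outcomes are of interest:

- $(A)$ $\tilde J^{(m)}\to s^{-1/2}P$.
- $(B)$ $\tilde J^{(m)}\to s'^{-1/2}P'$, where $P'$ projects on a subspace of $\mathcal L$ of dimension $s'<s$. For $s'=0$ this means that $J^{(m)}$ is eventually zero.
- $(C)$ $\tilde J^{(m)}\to-\xi\xi^T$ for some random unit vector $\xi$.

Denote their probabilities by $P_A,P_B,P_C$. The Proposition of Semenov & Shuvalova (1995) asserts that $P_A=1$ for small $\varepsilon$ and $P_C=1$ for large $\varepsilon$. Their argument determines the sign of a scalar factor $\Delta_m$. For the passage from that sign to the limits, which is the difficult part, they refer to a preprint and a private communication.

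Two published works are closest. Plakhov & Semenov (1994) obtain $(A)$ for $\varepsilon<\lambda_{\max}^{-1}$, where $\lambda_{\max}$ is the largest eigenvalue of $J^H$. Plakhov (1995) classifies the limits of iterations of this type under additional conditions on the random vectors. Only the abstract of the latter paper was available to us, so we cannot compare its hypotheses or method with ours.

Here all three limits are read off from one formula for the inverse matrix. To our recollection, combining this formula with the law of large numbers to get $(A)$ goes back to Plakhov & Semenov (1994), and we claim no novelty for that step. The simplification we offer concerns $(C)$. After a suitable run of draws of bounded length, the inverse is an absolutely convergent series whose sum has a one-dimensional kernel. Thus there is no need to follow the spectrum from step to step.

The original Proposition makes no exception, but it needs exactly one: its second half fails when $N=s=2$. We prove it in every other case, with the original threshold for $(C)$ and the best possible threshold for $(A)$.

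## 2 PROBABILITIES OF THE THREE LIMITS OF $\tilde J^{(m)}$

Let $\Gamma$ be the largest value of $N^{-1}S^TJ^HS$ on $Q$, and let $\gamma$ be its smallest nonzero value.

**Proposition.** *For every pattern set, $P_A(\varepsilon)=1$ if and only if $\varepsilon<\Gamma^{-1}$. For $\varepsilon>\gamma^{-1}$ one has $P_C(\varepsilon)=1$, unless $N=s=2$, in which case $P_C(\varepsilon)=0$.*

Since $\Gamma\le\lambda_{\max}\le\operatorname{Tr}J^H=p$, the first assertion covers the range $\varepsilon<p^{-1}$ of Semenov & Shuvalova.

We first rewrite the iteration. Put

$$M_m=-\varepsilon N^{-1}J^{(m)},\qquad g_m(S)=S^TM_mS,\qquad \Delta_m=1+g_m(S^{(m)}).$$

If the state $S$ is drawn at step $m$, then (1) gives

$$M_{m+1}=M_m+(M_mS)(M_mS)^T,\tag{2}$$

$$M_{m+1}S=\Delta_mM_mS,\qquad g_{m+1}(S)=g_m(S)+g_m(S)^2\ge-\tfrac14 .\tag{3}$$

By (2), the quadratic form of $M_m$ is nondecreasing in $m$, and the range $\mathcal L_m$ of $M_m$ is nonincreasing, with $\mathcal L_0=\mathcal L$.

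Let $K_m$ be the inverse of $M_m$ on $\mathcal L_m$, and let $x_m$ be the projection of $S^{(m)}$ on $\mathcal L_m$. If $\Delta_m\neq0$, then $\mathcal L_{m+1}=\mathcal L_m$ and

$$K_{m+1}=K_m-\Delta_m^{-1}x_mx_m^T .\tag{4}$$

This is the formula of Sherman & Morrison (1950), checked by multiplying the right-hand sides of (2) and (4). If $\Delta_m=0$, then $M_{m+1}S^{(m)}=0\ne M_mS^{(m)}$, so the range shrinks strictly and becomes orthogonal to $S^{(m)}$.

Put $q=2^N$. By the strong law of large numbers, almost surely every state is drawn with limiting frequency $1/q$, and we work on this event. Once every state has been drawn, (3) and monotonicity give $g_m\ge-1/4$ on $Q$, so $\Delta_m\ge3/4$. From then on the range is a fixed space $\mathcal L'$, formula (4) applies, and

$$\|K_m\|=O(m).\tag{5}$$

Let $P'$ be the projector on $\mathcal L'$, and put $Q'=\{S\in Q:P'S\ne0\}$. We need one geometric fact, which says that $Q'$ cannot split into two noninteracting groups.

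**Lemma.** *Exclude the case $N=s=2$. There is $\kappa>0$, depending only on $\mathcal L'$, with the following property. If $M$ is symmetric with range $\mathcal L'$, $K$ is its inverse there, and $Q'$ is partitioned into nonempty sets $U$ and $V$, then*

$$\delta:=\max_{S\in U,\ R\in V}|R^TMS|\ \ge\ \kappa/\|K\|.$$

*Proof.* The spans $\mathcal U$ of $P'U$ and $\mathcal V$ of $P'V$ are nonzero and have sum $\mathcal L'$. We claim that $\mathcal U\cap\mathcal V\neq\{0\}$.

Otherwise $\mathcal L'$ is also the direct sum of their orthogonal complements in $\mathcal L'$. Choose nonzero $a\perp\mathcal U$ and $b\perp\mathcal V$ in $\mathcal L'$. If $\mathcal L'=\mathcal L$, choose them so that their span contains $\xi^1$. Every state is orthogonal to $a$ or to $b$, so $D=ab^T+ba^T$ satisfies $S^TDS=0$ on $Q$. Multiplying by $S_iS_j$ and averaging over $Q$ gives $D_{ij}=0$ for $i\ne j$. Hence the range of $D$, which is the span of $a$ and $b$, is a coordinate plane.

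If $\mathcal L'=\mathcal L$, this plane contains $\xi^1$, which forces $N=s=2$. If $\mathcal L'\ne\mathcal L$, then $\mathcal L'$ is orthogonal to some state and contains no coordinate vector. Both alternatives are impossible, and the claim follows.

Fix a unit vector $e\in\mathcal U\cap\mathcal V$. Expand it in the vectors of $P'V$ when $S\in U$, and in those of $P'U$ when $S\in V$. This gives $|S^TMe|\le c\delta$ on $Q'$, with $c$ independent of $M$. Outside $Q'$ we have $S^TMe=0$. The average of $(S^TMe)^2$ over $Q$ is $|Me|^2$, so $\|K\|^{-1}\le|Me|\le c\delta$. There are finitely many partitions, so one $\kappa$ serves for all. ∎

*Proof of the Proposition.* We first find the limit from the signs of the $\Delta_m$, and then find the signs.

**I. If $\Delta_m\ge0$ for all $m$, then $(A)$ holds when no $\Delta_m$ vanishes, and $(B)$ holds otherwise.**

If $M_m$ is negative semidefinite, the Cauchy–Schwarz inequality gives, for every vector $y$,

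$$y^TM_{m+1}y=y^TM_my+(y^TM_mS^{(m)})^2\le\Delta_m\,y^TM_my\le0 .$$

So all $M_m$ are negative semidefinite, and by monotonicity they converge. The increments in (2) tend to zero and every state recurs, so the limit annihilates $Q$. Therefore $M_m\to0$ and $\Delta_m\to1$.

The average of $SS^T$ over $Q$ is the identity. Summing (4) now shows that $K_m/m$ tends to minus the identity of $\mathcal L'$, that is, $mM_m\to-P'$. Finally, $\mathcal L'=\mathcal L$ exactly when no $\Delta_m$ vanishes.

**II. Unless $N=s=2$, outcome $(C)$ holds almost surely on the event that some $\Delta_m<0$.**

By (3), a state drawn with $\Delta_m<0$ acquires a value $g>0$, and each later draw of it multiplies its value by at least $1+g$. So $G_n=\max_Qg_n$ grows at least exponentially. Since $\operatorname{Tr}M_n$ is the average of $g_n$, we also have

$$\|M_n\|\le\|M_0\|+\operatorname{Tr}(M_n-M_0)\le G_n+O(1).$$

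Together with (5), this shows that for all large $n$ every state has been drawn before step $n$, and $G=G_n$ satisfies

$$G>4Nq,\qquad\|M_n\|\le2G,\qquad\|K_n\|+2Nq\le\kappa G/2 .\tag{6}$$

Fix any history $S^{(0)},\dots,S^{(n-1)}$ with these properties. We show that $(C)$ has conditional probability at least $q^{-2q}$.

Call a state *large* at time $m$ if $g_m(S)\ge G^2$. Large states belong to $Q'$ and stay large. We prescribe fewer than $2q$ draws that make all of $Q'$ large. Each of them will have $\Delta_m\ge1$, so $\|K_m\|\le\kappa G/2$ throughout, by (4) and (6).

- At step $n$, draw a state with $g_n=G$. By (3) it becomes large.
- While some state of $Q'$ is not large, the Lemma supplies a large $S$ and a non-large $R\in Q'$ with $|R^TM_mS|\ge2/G$. Draw $S$ twice. The first draw multiplies $M_mS$ by $\Delta_m\ge G^2$. By (2), the second then adds at least $4G^2$ to the value of $R$. That value was at least $-1/4$, so $R$ becomes large.

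This run has probability at least $q^{-2q}$. Suppose it occurs. Then, whatever is drawn later, every step $m>n$ either uses a large state or has $x_m=0$. By (3), the successive draws of any one large state have $\Delta_m\ge G^2,2G^2,4G^2,\dots$. Since $|x_m|^2\le N$, the series $E=\sum_{m>n}\Delta_m^{-1}x_mx_m^T$ converges absolutely, and

$$\|E\|\le2Nq/G^2<1/\|M_n\| .$$

Hence $K_n-E$ is invertible on $\mathcal L'$. By (4),

$$K_m\to K_\infty=(K_n-E)-\Delta_n^{-1}x_nx_n^T .$$

As a rank-one perturbation of an invertible operator, $K_\infty$ has a kernel of dimension at most one. It is singular, because $M_m$ is unbounded. Let the unit vector $\xi$ span the kernel.

Exactly one eigenvalue of $K_m$ therefore tends to zero, and its eigenprojector tends to $\xi\xi^T$. The corresponding eigenvalue of $M_m$ tends to $+\infty$, since $M_m\ge M_0$, while the others stay bounded. Thus $M_m/\|M_m\|\to\xi\xi^T$, which is $(C)$.

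Lévy's zero–one law says that, for any event determined by the sequence of draws, its conditional probability given the first $n$ draws tends almost surely to its indicator (Williams, 1991, Theorem 14.2). Almost surely on the event that some $\Delta_m<0$, the conditional probabilities of $(C)$ are eventually at least $q^{-2q}$. So the indicator of $(C)$ equals one there.

**III. The thresholds.**

If $\varepsilon<\Gamma^{-1}$, monotonicity gives $\Delta_m\ge1+g_0(S^{(m)})\ge1-\varepsilon\Gamma>0$ for all $m$, and I gives $(A)$.

If $\varepsilon\ge\Gamma^{-1}$, then with positive probability the first state $S$ has $g_0(S)\le-1$. By (3) and monotonicity, $S^TJ^{(m)}S\le0$ for all $m\ge1$. Since $S^TPS>0$, outcome $(A)$ fails.

If $\varepsilon>\gamma^{-1}$, we argue as Semenov & Shuvalova do. The matrix does not change until a state with $J^HS\ne0$ is drawn, and at that step $\Delta_m\le1-\varepsilon\gamma<0$. Unless $N=s=2$, II gives $(C)$.

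**IV. The exception.**

Let $N=s=2$ and $\varepsilon>\gamma^{-1}$. The states are $\pm u$ and $\pm v$, where $u=(1,1)^T$ and $v=(1,-1)^T$. These are orthogonal eigenvectors of $J^H$, and hence of every $M_m$. At each step a fair coin selects one of $g_m(u)$ and $g_m(v)$. The selected value is replaced by its image under $f(g)=g+g^2$, and the other is unchanged.

Both values start below $-1$, so both orbits under $f$ are positive after one step and increase to infinity. Choose $d$ such that $f^{d+1}$ of each initial value exceeds $f$ of the other. As $f$ is increasing on $(0,\infty)$, once both values have been selected, a lead of $d$ selections ensures the greater value. A simple random walk almost surely visits every integer infinitely often, so each of the two values is the greater one infinitely often.

A limit $-\xi\xi^T$ would be diagonal in the basis $u,v$. Then $\xi$ would be parallel to $u$ or $v$, and the corresponding value would eventually stay the greater. Hence $P_C=0$. ∎

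Parts I and II also show that $P_A+P_B+P_C=1$ for every $\varepsilon>0$, unless $N=s=2$.

## 3 RETRIEVAL IN THE LIMIT $(C)$

Take the couplings $-\xi\xi^T$ and remove the self-interactions. Up to an additive constant and a positive factor, the energy of a state $S$ is $(\xi^TS)^2$. Flipping spin $i$ lowers it exactly when $\xi_iS_i$ lies strictly between $0$ and $\xi^TS$. A state with no such spin is metastable.

Call a *move* one spin flip followed by a possibly empty sequence of energy-lowering flips that ends in a metastable state. Semenov & Shuvalova express the breakdown of memory by the fact that *every metastable state $S$ can be reached by moves from every other metastable state $S'$.* We use their construction and verify it without their division into cases.

Number the spins so that $|\xi_1|\le\dots\le|\xi_N|$, and let $j$ be the last index at which $S'$ and $S$ differ. Flip spin $j$ of $S'$, then make energy-lowering flips among the spins $i<j$ for as long as possible. The resulting state $R$ agrees with $S$ from index $j$ on.

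Suppose $R$ is not metastable. Replacing $\xi$ by $-\xi$ if necessary, we have $0<\xi_kR_k<\xi^TR$ for some $k\ge j$. Each spin $i<j$ is stable and has $|\xi_i|\le|\xi_k|<\xi^TR$, so $\xi_iR_i=-|\xi_i|\le\xi_iS_i$. It follows that

$$0<\xi_kS_k=\xi_kR_k<\xi^TR\le\xi^TS,$$

contrary to the metastability of $S$. So the passage from $S'$ to $R$ is a move. It lowers the last index of disagreement with $S$, and at most $N$ such moves reach $S$. ∎

## 4 CONCLUSION

Both asymptotic regimes follow from the additive recursion (4). Under weak unlearning its terms average to a multiple of the identity. Under strong unlearning they form a convergent series, and the inverse matrix has a limit with a one-dimensional kernel. The only exception is a two-neuron network whose patterns span the plane, where the iteration splits into two competing scalar processes.

### References

Hopfield, J.J., Feinstein, D.I. & Palmer, R.G. (1983) "Unlearning" has a stabilizing effect in collective memories. *Nature* **304**:158-159.

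Plakhov, A.Yu. & Semenov, S.A. (1994) Neural networks: iterative unlearning algorithm converging to the projector rule matrix. *J. Phys. I France* **4**:253-260.

Semenov, S.A. & Shuvalova, I.B. (1995) Some results on convergent unlearning algorithm. In *Advances in Neural Information Processing Systems 8*, pp. 358-364.

Plakhov, A.Yu. (1995) On asymptotic behavior of some class of random matrix iterations. *Fundam. Prikl. Mat.* **1**(4):1009-1018.

Sherman, J. & Morrison, W.J. (1950) Adjustment of an inverse matrix corresponding to a change in one element of a given matrix. *Ann. Math. Statist.* **21**:124-127.

Williams, D. (1991) *Probability with Martingales*. Cambridge: Cambridge University Press.
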